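# When Can Convergence Be Trusted? Sharp Limits on Inference for Stochastic Approximation with Iterate-Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When decisions generate the data used to revise them, a learning algorithm may settle down because it has found its target, or only because its steps have become small. We determine how well the two cases can be told apart for stochastic approximation with learning rate $\alpha_0/t$. We consider confidence sets that remain valid when the slope of the mean field is unknown and possibly small. In one dimension, let $q>1/2$ be $\alpha_0$ times the absolute slope. The best attainable expected length is $T^{-\min\{1,(q-1)^2\}/2+o(1)}$, and it is $O(T^{-1/2})$ if and only if $q>2$. At the variance-minimizing choice $q=1$, the iterate is asymptotically normal and efficient, yet no valid interval has vanishing worst-case length. We obtain the exact exponent in every dimension. An instrumental variable procedure attains it with nonlinear mean fields and iterate-dependent Markov data.

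**Keywords:** Stochastic Approximation, Reinforcement Bias, Weak Identification, Instrumental Variable, Lower Bound

**JEL Codes:** C12, C26

## 1 Introduction

Consider a delivery platform that revises its incentive scheme every week. Riders respond to the scheme, their responses enter the performance data, and the data determine the next revision. After many weeks the scheme has nearly stopped moving, and the manager asks for a confidence interval around it.

Li, Luo, Wang and Zhang (2021, henceforth LLWZ) provide a central limit theorem (CLT) for this purpose. They model learning as stochastic approximation (SA) with a transition kernel that depends on the iterate. With learning rate $\alpha_0/t$, their theorem gives root-$T$ normality if $\psi\alpha_0>2$, where $\psi$ measures how strongly the mean update points toward the target.

The constant 2 looks improvable. The CLT needs only $\psi\alpha_0>1/2$ (Fort, 2015), and in a scalar linear problem the variance is smallest at $\psi\alpha_0=1$.

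The manager, however, does not know $\psi$. It depends on how riders react to the scheme, and it is close to zero when the data largely confirm whichever scheme is in place. How far can the condition be relaxed if her interval must allow for this possibility? And can she use the variance-minimizing learning rate?

We show that she cannot, and that for root-$T$ expected length the constant 2 is sharp.

### 1.1 Main Contributions

First, we prove a lower bound for every confidence set computed from the complete history of the algorithm. A valid set must be uninformative with probability at least $T^{-\mathcal E-o(1)}$, where $\mathcal E$ depends only on the Jacobian and the long-run covariance at the target. Under efficient tuning, this probability stays bounded away from zero.

Second, we construct a set that attains the exponent in every dimension. It estimates the Jacobian by using the sum of past updates as an instrumental variable (IV). Its coverage holds uniformly over nonlinear models with iterate-dependent Markov data and requires no contraction condition.

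Third, we locate the threshold. In one dimension, or with isotropic noise, $\psi\alpha_0>2$ suffices for root-$T$ expected length. Linear models with $1/2<\psi\alpha_0\le2$ rule it out, including at the endpoint.

### 1.2 Related Works

Limit theory for SA with feedback includes Benveniste et al. (1990), Fort (2015), LLWZ, and Cutler et al. (2024). Li, Luo and Zhang (2026) give trajectory concentration under $\psi\alpha_0>1/2$. Chen et al. (2020) estimate the covariance of averaged stochastic gradient descent. Gao et al. (2026) estimate the Jacobian under feedback through the score of the distribution map. These results take a nondegenerate target as given, whereas we ask whether the data can confirm it.

The closest precedents are Lai and Robbins (1981) and Lai and Wei (1982). They show that a Robbins–Monro design carries only logarithmic information about the slope, and they exhibit a closely related design on which least squares is inconsistent. The observation behind Section 2.2 is also old: a self-reinforcing sequence can be a mixture of independent samples (Blackwell and MacQueen, 1973; Fong et al., 2023). What we add is a bound for all procedures at all gains, its exact exponent, and a matching procedure.

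Gleser and Hwang (1987) and Dufour (1997) show that sets valid under weak identification must be large with positive probability. In an ordinary Gaussian IV model, the Anderson–Rubin (1949) set makes this probability exponentially small at each identified parameter. Expected length on a compact parameter space is then unaffected. Here the probability is polynomial or constant, and it determines the rate. Khamaru et al. (2021) prove a different, logarithmic, cost of adaptivity in linear regression.

Our procedure has the two-step form of Andrews (2018). Its instrument is a recursively demeaned regressor, as in So and Shin (1999). The exponent is a relative entropy rate of the kind that governs large deviations for Ornstein–Uhlenbeck drift estimators (Florens-Landais and Pham, 1999).

Section 2 gives the setup and an example. Section 3 describes the procedure, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

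## 2 Spurious Convergence

### 2.1 Problem Setup

Let $\Theta\subset\mathbb R^d$ be compact and convex, with $\theta_1=0\in\Theta$. For $t\ge1$,
$$
W_{t+1}\sim\mathsf P_{\theta_t}(\cdot\mid W_t),\qquad G_t=\alpha_0G(W_{t+1},\theta_t),\qquad \theta_{t+1}=\Pi_\Theta(\theta_t+G_t/t). \tag{1}
$$
This is the recursion of LLWZ with learning-rate exponent $\delta=1$ and no residual term, except that we draw each observation under the iterate it updates. A minibatch of fixed size can be treated as one observation. The analyst knows $G$, $\alpha_0$ and $\Theta$, and observes $W_1,\dots,W_{T+1}$. The kernels are unknown.

Let $\nu_\theta$ be the stationary law of $\mathsf P_\theta$. The target $\theta^*$ is the zero of $\bar G(\theta)=\mathbb E_{\nu_\theta}G(W,\theta)$. Let $\Sigma_\theta$ be the long-run covariance of $\alpha_0G(W_t,\theta)$ under $\mathsf P_\theta$, and put
$$A=-\alpha_0\nabla\bar G(\theta^*),\qquad \Sigma=\Sigma_{\theta^*}.$$
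Let $\mathcal S$ be the set of real matrices whose eigenvalues have real parts above $1/2$. For $A\in\mathcal S$, the covariance $\Gamma_A$ in the CLT solves
$$(A-\tfrac12I)\Gamma_A+\Gamma_A(A-\tfrac12I)^\top=\Sigma. \tag{2}$$
It equals the efficient covariance $A^{-1}\Sigma A^{-\top}$ when $A=I$.

The lower bounds use only *Gaussian models*, in which $\alpha_0G(w,\theta)=w$ and
$$G_t=-A(\theta_t-\theta^*)+\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,\Sigma). \tag{3}$$
We write $\mathbb P_{A,\theta^*}$ for their laws.

### 2.2 An Illustrative Example

In LLWZ's example of reinforcement bias, a manager who uses policy $\theta$ measures the effectiveness of incentives as $\mu+\beta\theta$. Suppose she observes $W_{t+1}=\mu+\beta\theta_t+\epsilon_t$, with standard normal noise, and uses the running mean as her policy. Ignore the projection and compare two economies.

In the first, $\beta=0$ and $\mu=s$. There is no feedback, and $\theta_t$ estimates $s$ efficiently.

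In the second, $\beta=1$ and $\mu=0$. The data only echo the policy. Nevertheless $\theta_{t+1}=\sum_{i\le t}\epsilon_i/i$ converges at rate $t^{-1/2}$, to a limit determined by early noise.

Equation (B.2) below shows that the likelihood ratio of the first economy to the second is
$$\exp\Big(\frac12\sum_{t\le T}\frac{\epsilon_t^2}{t}-\frac T2(\theta_{T+1}-s)^2\Big),$$
where $\epsilon_t=W_{t+1}-\theta_t$. Its integral over $s$ converges to a positive finite limit. Since the manager does not know $s$, no amount of data rules out the second economy. That economy is in turn a limit of economies with $\beta<1$ whose fixed points $\mu/(1-\beta)$ lie anywhere.

## 3 An IV-Based Confidence Set

A regression of updates on iterates cannot be trusted, because the centered regressor $\theta_t-\theta_T$ contains future noise. The sum of past updates does not. Without projection,
$$\sum_{s<t}G_s=(t-1)\theta_t-\sum_{s<t}\theta_s,$$
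so this instrument measures the gap between the iterate and its running average.

Its relevance fails at $A=I$ for the reason given by Hausman (1978): an efficient estimator is asymptotically uncorrelated with its difference from another regular estimator. The procedure therefore checks relevance before reporting a small set.

We aggregate the data into blocks to remove serial dependence. Put
$$n=\ln T,\quad J=\lceil n^{11}\rceil,\quad \Delta=n/J,\quad \tau_j=e^{j\Delta},\quad t_j=\lceil\tau_j\rceil,\quad j_0=\lceil\sqrt n/\Delta\rceil,\quad T_0=t_{j_0}.$$
Sums over $j$ run over $j_0\le j<J$. Let $w_j=w(j\Delta)$, where $w$ vanishes outside $[2\sqrt n,n-\sqrt n]$, equals one on $[3\sqrt n,n-2\sqrt n]$, and is linear in between. These choices simplify the proofs and are not tuned for practical sample sizes.

**Algorithm 1.** Let $\chi_p^2$ be the $1-p$ quantile of the chi-squared law with $d$ degrees of freedom.

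1. Form the outcomes, regressors and instruments
$$X_j=\tau_j^{-1/2}\sum_{t_j\le t<t_{j+1}}G_t,\qquad \hat Y_j=\tau_j^{1/2}(\theta_{t_j}-\theta_T),\qquad Z_j=\tau_j^{-1/2}\sum_{T_0\le t<t_j}G_t.$$

2. Compute
$$\hat D=\frac1n\sum_jw_jX_jZ_j^\top,\qquad \hat F=\frac\Delta n\sum_jw_j\hat Y_jZ_j^\top,\qquad \hat\Sigma=\frac1n\sum_jX_jX_j^\top.$$

3. Return $\hat{\mathcal C}_T=\Theta$ unless both checks pass:
   - **(C1)** $\operatorname{dist}(\theta_T,\partial\Theta)\ge1/n$, and $\sqrt t\,\|\theta_t-\theta_T\|\le n^2$ for $T_0\le t\le T$.
   - **(C2)** $\sigma_{\min}(\hat D)\ge1/\ln n$, and $\frac\Delta n\sum_jw_j\|Z_j\|^2\le\ln n$.

4. Let $\bar\theta$ be the average of $\theta_t$ over $T_0\le t<T$. Put $\hat H=\hat F\hat D^{-1}$ and $\hat\theta=\bar\theta-T^{-1/2}\hat HZ_J$. Return
$$\hat{\mathcal C}_T=\Theta\cap\big\{\hat\theta+T^{-1/2}\hat H\hat\Sigma^{1/2}x:\ \|x\|\le\chi_p+n^{-1/4}\|Z_J\|\big\}.$$

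## 4 Theoretical Analysis

### 4.1 Overview of Main Results

For $A\in\mathcal S$ and $\Sigma\succ0$, define
$$\mathcal E(A,\Sigma)=\inf\Big\{\tfrac12\operatorname{tr}\big[\Sigma^{-1}(A-\tilde A)\Gamma_{\tilde A}(A-\tilde A)^\top\big]:\ \tilde A\in\mathcal S,\ \det(\tilde A-I)=0\Big\}. \tag{4}$$
The quantity being minimized is the relative entropy of the Gaussian model $\tilde A$ with respect to $A$, per unit of $\ln T$. Matrices with eigenvalue one can be imitated by an unidentified model, as in Section 2.2.

Theorems 1 and 2 show that $T^{-\mathcal E+o(1)}$ is the smallest worst-case probability of an uninformative report. In one dimension, with $A=q$, they give the following.

| Gain | Best worst-case expected length |
|---|---|
| $q=1$ | bounded away from zero |
| $1/2<q<2$, $q\neq1$ | $T^{-(q-1)^2/2+o(1)}$ |
| $q=2$ | $T^{-1/2+o(1)}$, and at least $T^{-1/2}e^{c\sqrt{\ln T}}$ |
| $q>2$ | of order $T^{-1/2}$ |

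### 4.2 Key Assumptions

Fix a constant $C_0$. Let $\mathcal M$ be the class of models satisfying the next two assumptions.

**Assumption 1.** For some function $V\ge1$ and all $w,\theta,\theta',k$:

1. $\|G(w,\theta)\|\le V(w)$, $\ \|G(w,\theta)-G(w,\theta')\|\le V(w)\|\theta-\theta'\|$, and $\mathsf P_\theta e^{V^2/C_0}(w)\le2$.
2. $\|\mathsf P_\theta^k(\cdot\mid w)-\nu_\theta\|_{\rm TV}\le C_0e^{-k/C_0}$.
3. $|\mathsf P_\theta f(w)-\mathsf P_{\theta'}f(w)|\le C_0\|\theta-\theta'\|$ whenever $|f|\le V^2$.
4. $\Sigma_\theta\succeq I/C_0$.

**Assumption 2.** $\bar G$ has exactly one zero in $\Theta$. It is twice continuously differentiable, with both derivatives bounded by $C_0$.

Assumption 1 strengthens the moment and ergodicity conditions of LLWZ, because we need accurate estimates of polynomially small probabilities. Assumption 2 places no lower bound on the slope.

Fix $p\in(0,1/4)$. A sequence of possibly randomized sets $\mathcal C_T$ is *honest* if
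$$\liminf_{T\to\infty}\ \inf_{\mathcal M}\ \mathbb P(\theta^*\in\mathcal C_T)\ge1-p.$$

We evaluate length on well-behaved models. Fix $\psi$ with $\psi\alpha_0>1/2$.

**Assumption 3.** $(\theta-\theta^*)^\top\bar G(\theta)\le-\psi\|\theta-\theta^*\|^2$ on $\Theta$, and $\operatorname{dist}(\theta^*,\partial\Theta)\ge1/C_0$.

Let $\mathcal R(A,\Sigma)$ consist of the models in $\mathcal M$ that satisfy Assumption 3 and have the given $A$ and $\Sigma$. Algorithm 1 uses none of $A$, $\Sigma$, $\psi$ and $C_0$.

### 4.3 Matching Lower and Upper Bounds

**Theorem 1.** *Let $A\in\mathcal S$ and $\Sigma\succ0$. There is $r\ge1$ such that the following holds if $\Theta$ contains the ball of radius $2r$ about the origin and $C_0$ is large enough. For an honest $\mathcal C_T$, put*
$$\pi_T=\sup_{\|\theta^*\|\le r}\mathbb P_{A,\theta^*}(\operatorname{diam}\mathcal C_T\ge r).$$

*(i) If $q$ is a real eigenvalue of $A$, then for some $c>0$ and all large $T$,*
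$$\pi_T\ge c\,T^{-(q-1)^2/2}\exp\big(c\,|q-1|\sqrt{\ln T}\big).$$

*(ii) In all cases, $\pi_T\ge T^{-\mathcal E(A,\Sigma)-o(1)}$.*

The proof removes the restoring force in one direction. Honesty forces a large set under the resulting law. An exact likelihood identity then transfers this event to the original model, averaged over the location of its target.

**Theorem 2.** *The sets $\hat{\mathcal C}_T$ of Algorithm 1 are honest. Uniformly over $\mathcal R(A,\Sigma)$,*
$$\mathbb P(\text{a check fails})\le T^{-\mathcal E(A,\Sigma)+o(1)},\qquad \mathbb E\big[\operatorname{diam}\hat{\mathcal C}_T;\ \text{both checks pass}\big]=O(T^{-1/2}).$$
*If $\mathcal E(A,\Sigma)>0$, then $\sqrt T(\hat\theta-\theta^*)\rightsquigarrow\mathcal N(0,A^{-1}\Sigma A^{-\top})$, and $\hat H\hat\Sigma\hat H^\top$ estimates this covariance consistently.*

Thus, whenever the iterate is tuned so that $\mathcal E>0$, the procedure recovers the efficient covariance from its trajectory.

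### 4.4 Applying the Bounds to the Learning-Rate Condition

**Proposition 1.** *The infimum in (4) is attained, and $\mathcal E=0$ if and only if $A$ has eigenvalue one. Moreover,*
$$\mathcal E(A,\Sigma)\ge\tfrac12\,\sigma_{\min}\big(\Sigma^{-1/2}(A-I)\Sigma^{1/2}\big)^2,$$
*and $\mathcal E(A,\Sigma)\le\frac12(q-1)^2$ for each real eigenvalue $q$ of $A$. In particular, $\mathcal E=\frac12\min_q(q-1)^2$ when $\Sigma^{-1/2}A\Sigma^{1/2}$ is symmetric.*

**Corollary 1.** *Suppose $A+A^\top\succeq2\psi\alpha_0I$, and take $\Theta$ and $C_0$ as in Theorem 1. Write $L_T(\mathcal C)=\sup_{\mathcal R(A,\Sigma)}\mathbb E\operatorname{diam}\mathcal C_T$.*

*(i) Every honest set has $L_T\ge T^{-\min\{\mathcal E,1/2\}-o(1)}$, and Algorithm 1 attains this exponent.*

*(ii) If $A$ has a real eigenvalue $q\le2$, no honest set has $L_T=O(T^{-1/2})$.*

*(iii) If $\mathcal E>1/2$, Algorithm 1 has $L_T=O(T^{-1/2})$. This holds when $d=1$ and $A>2$. It also holds in every dimension when $\Sigma$ is a multiple of $I$ and $\psi\alpha_0>2$.*

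**Remark 1.** The threshold 2 concerns expected length. For the $m$th moment of the diameter, the same proofs give the exponent $\min\{\mathcal E,m/2\}$, so the scalar threshold is $1+\sqrt m$. Length $O_P(T^{-1/2})$ is attainable unless $A$ has eigenvalue one. None of this contradicts the pointwise CLT.

**Remark 2.** The lower bound needs the response of the data to the iterate to be unknown, as when workers react to an announced scheme. It does not cover IV-Q-learning with a fixed behavior policy, or kernels that depend on $\theta$ only through a known randomized policy. Nor does it apply when a positive lower bound on $\psi$ is known in advance.

## 5 Conclusion

A trajectory with learning rate $\alpha_0/t$ can locate its target to within $T^{-1/2}$ while giving little evidence that the target is identified. The exponent $\mathcal E$ measures this evidence exactly, and it vanishes under efficient tuning. A user who needs valid intervals therefore has a reason to choose a gain well above the variance-minimizing one.

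Our bounds concern data generated by (1). Slower learning rates and deliberate perturbations, such as those of Venter (1967), produce different experiments that we have not analyzed.

---

# Appendices

We absorb $\alpha_0$ into $G$, so that $\alpha_0=1$ and $\psi>1/2$. Throughout, $T$ is large. Constants $c,C$ and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over the class under consideration. Note that $\Delta\sim n^{-10}$ and that $T_0$ exceeds every power of $n$. Let $\mathscr F_t=\sigma(W_1,\dots,W_t)$ and $\mathscr G_j=\mathscr F_{t_j}$.

## A Technical Lemmas

**Lemma 1.** *In $\mathcal M$, $\Sigma_\theta$ is bounded and Lipschitz. There are $\mathscr G_{j+1}$-measurable martingale differences $\zeta_j$ with*
$$\mathbb E[e^{\lambda^\top\zeta_j}\mid\mathscr G_j]\le e^{C\Delta\|\lambda\|^2},\qquad \mathbb E[\zeta_j\zeta_j^\top\mid\mathscr G_j]=\Delta\Sigma_{\theta_{t_j}}+O(\Delta^2). \tag{A.1}$$
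*There is also an event $\Omega_T$, with $\mathbb P(\Omega_T^c)\le e^{-cn^2}$, on which the following hold.*

*(a) $\|G_t\|\le n$ for $t\le T$. For $f=G$ and for $f=(\theta-\theta^*)^\top G$, with $\bar f(\theta)=\nu_\theta f(\cdot,\theta)$,*
$$\Big\|\sum_{s\le t<s'}\big(f(W_{t+1},\theta_t)-\bar f(\theta_t)\big)\Big\|\le n\sqrt{s'-s}+Cn^2\qquad(s\le s'\le T).$$

*(b) $\tau_j^{-1/2}\sum_{t_j\le t<t_{j+1}}(G_t-\bar G(\theta_t))=\zeta_j+O(n^2T_0^{-1/2})$.*

*(c) $n^{-1}\sum_jb_j(\zeta_j\zeta_j^\top-\Delta\Sigma_{\theta_{t_j}})=O(1/n)$, both for $b_j=1$ and for $b_j=w_j$.*

*Proof.* We use the standard Poisson decomposition (Benveniste et al., 1990). The function $g_\theta=\mathsf P_\theta f(\cdot,\theta)$ is bounded and Lipschitz in $\theta$, uniformly in $w$. Telescoping $\mathsf P_\theta^k-\mathsf P_{\theta'}^k$ shows that $\nu_\theta$ is Lipschitz in total variation. It also shows that, for bounded $g$, the oscillation of $(\mathsf P_\theta^k-\mathsf P_{\theta'}^k)g$ is at most $Cke^{-k/C_0}\|g\|_\infty\|\theta-\theta'\|$. Hence $h_\theta=\sum_{k\ge0}(\mathsf P_\theta^kg_\theta-\bar f(\theta))$ is bounded and Lipschitz in $\theta$.

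The variables
$$\xi_t=f(W_{t+1},\theta_t)-\bar f(\theta_t)+h_{\theta_t}(W_{t+1})-h_{\theta_t}(W_t)$$
are martingale differences bounded by $CV(W_{t+1})$, so they are conditionally sub-Gaussian. By a union bound, outside probability $e^{-cn^2}$, we have $V(W_{t+1})\le n$ for all $t\le T$ and $\|\sum_{s\le t<s'}\xi_t\|\le n\sqrt{s'-s}$ for all $s\le s'\le T$. On this event the $h$ terms telescope to $O(1+\sum_{t\le T}n/t)=O(n^2)$. This proves (a). It also proves (b), with $f=G$ and $\zeta_j=\tau_j^{-1/2}\sum_{t_j\le t<t_{j+1}}\xi_t$.

For $f=G$, we have $\mathbb E[\xi_t\xi_t^\top\mid\mathscr F_t]=v_{\theta_t}(W_t)$, where $v_\theta$ is bounded, Lipschitz in $\theta$, and satisfies $\nu_\theta v_\theta=\Sigma_\theta$. Thus $\Sigma_\theta$ is bounded and Lipschitz.

Within block $j$, the conditional expected total movement of the iterate is $O(\Delta)$. The Poisson decomposition of $v$ therefore gives
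$$\sum_{t_j\le t<t_{j+1}}\mathbb E[v_{\theta_t}(W_t)\mid\mathscr G_j]=(t_{j+1}-t_j)\big(\Sigma_{\theta_{t_j}}+O(\Delta)\big)+O(1).$$
Since $t_{j+1}-t_j=\tau_j\Delta(1+O(\Delta))$, (A.1) follows.

Finally, $\zeta_j\zeta_j^\top/\Delta$ is conditionally sub-exponential. By Bernstein's inequality, the conditionally centered sum of the $b_j\zeta_j\zeta_j^\top$ exceeds one in norm with probability at most $Ce^{-c/(n\Delta)}$. This gives (c). ∎

**Lemma 2.** *On $\Omega_T$, check (C1) implies*
$$\|Z_j\|\le Cn^2,\qquad \|\bar G(\theta_T)\|\le Cn^2T^{-1/2},\qquad \|X_j\|+\|\zeta_j\|\le Cn\sqrt\Delta,$$
*and*
$$X_j=\Delta\tau_j^{1/2}\bar G(\theta_{t_j})+\zeta_j+O(n\Delta^{3/2}),\qquad \tau_j^{1/2}(\theta_{t_{j+1}}-\theta_{t_j})=X_j+O(n\Delta^{3/2}). \tag{A.2}$$
*Both $\hat\Sigma$ and $n^{-1}\sum_jw_jX_jX_j^\top$ equal $\Sigma_{\theta_T}+o(1)$.*

*Proof.* Under (C1), the iterates from $T_0$ to $T$ are interior, so the projection is inactive. Put $x_t=\theta_t-\theta_T$. Then
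$$\sum_{T_0\le t<s}G_t=(s-1)x_s-(T_0-1)x_{T_0}-\sum_{T_0\le t<s}x_t=O(n^2\sqrt s),$$
which bounds $Z_j$. Take $s=T$, and use Lemma 1(a) together with $\|\bar G(\theta_t)-\bar G(\theta_T)\|\le Cn^2t^{-1/2}$. This gives the bound on $\bar G(\theta_T)$, and hence $\|\bar G(\theta_t)\|\le Cn^2t^{-1/2}$.

Partial sums of $G_t$ within block $j$ are now $O(n\sqrt{\Delta\tau_j})$, by Lemma 1(a). Summation by parts gives the second part of (A.2). It also shows that the iterate moves by $O(n\sqrt{\Delta/\tau_j})$ within the block. With Lemma 1(b), this gives the first part.

Consequently $X_j-\zeta_j=O(n^2\Delta)$ and $X_jX_j^\top=\zeta_j\zeta_j^\top+O(n^3\Delta^{3/2})$. The last assertion follows from Lemma 1(c). ∎

For the next lemma, put $M=A-\frac12I$. For $d\times d$ matrices $K$, $N$ and $\Gamma\succeq0$, define
$$\ell_K(N,\Gamma)=\operatorname{tr}(K^\top N)-\tfrac12\operatorname{tr}(K^\top\Sigma K\Gamma),\qquad \mathcal I=\sup_K\ell_K.$$
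Let $\mathcal K$ be the closed set of pairs $(N,\Gamma)$ with $\Gamma\succeq0$ and
$$M\Gamma+\Gamma M^\top=\Sigma+N+N^\top,\qquad \det\big(N+(I-A)\Gamma\big)=0. \tag{A.3}$$

**Lemma 3.** *$\mathcal E(A,\Sigma)=\min_{\mathcal K}\mathcal I$, and the infimum in (4) is attained.*

*Proof.* Let $(N,\Gamma)\in\mathcal K$ have $\mathcal I<\infty$. If $\Gamma x=0$, taking $K=sNxx^\top$ with $s\to\infty$ shows that $Nx=0$. Then (A.3) gives $x^\top\Sigma x=0$, so $x=0$. Thus $\Gamma\succ0$ and
$$\mathcal I=\tfrac12\operatorname{tr}(\Sigma^{-1}N\Gamma^{-1}N^\top).$$

Put $\tilde A=A-N\Gamma^{-1}$. The first equation in (A.3) becomes (2) for $\tilde A$. By Lyapunov's theorem, $\tilde A\in\mathcal S$ and $\Gamma=\Gamma_{\tilde A}$. The second equation becomes $\det(I-\tilde A)=0$. The substitution is reversible and turns $\mathcal I$ into the objective of (4).

On a sublevel set of $\mathcal I$ in $\mathcal K$, we have $\|N\|^2\le C\|\Gamma\|$. The first equation in (A.3) gives $\|\Gamma\|\le C(1+\|N\|)$. Sublevel sets are therefore bounded. Since $\mathcal I$ is lower semicontinuous, the minimum is attained. ∎

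## B Proof of Theorem 1

### B.1 Construction of the Unidentified Model

Choose $u$ with $u^\top A=qu^\top$ and $u^\top\Sigma u=1$. Put
$$A'=A-q\Sigma uu^\top,\qquad v=qA^{-1}\Sigma u.$$
Then $u^\top A'=0$, $u^\top v=1$ and $A'v=0$. Let $\mathbb P'$ be the law of (1) when $G_t=-A'\theta_t+\xi_t$. Write $y_t=u^\top\theta_t$ and $\epsilon_t=u^\top G_t$. Under $\mathbb P'$, the $\epsilon_t$ are independent standard normals.

Consider first the recursion without projection. Then $y_{t+1}=y_t+\epsilon_t/t$ converges almost surely. The remainder $\theta_t-y_tv$ follows a stable linear SA recursion in the $A$-invariant subspace $u^\perp$, so it tends to zero almost surely.

Fix $\eta>0$ with $2p+4\eta<1/2$. For all large $r$, the event
$$\mathcal B=\Big\{\sup_t\|\theta_t\|\le r,\ \ \big(1+\sup_t|y_t|\big)\|v\|\le r\Big\}$$
has probability at least $1-\eta$. On $\mathcal B$, the projected and unprojected recursions coincide.

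For $0<a\le1$, the matrix $A_a=A'+a\Sigma uu^\top$ agrees with $A$ on $u^\perp$ and satisfies $u^\top A_a=au^\top$. Its eigenvalues therefore have positive real parts. The Gaussian models with matrix $A_a$ and targets $\theta_\pm=\pm rv/\|v\|$ belong to $\mathcal M$ once $C_0$ is large, uniformly in $a$.

For fixed $T$, both laws converge to $\mathbb P'$ in total variation as $a\downarrow0$, because $A'\theta_\pm=0$. Honesty gives
$$\mathbb P'(\theta_+\in\mathcal C_T\text{ and }\theta_-\in\mathcal C_T)\ge1-2p-o(1). \tag{B.1}$$

### B.2 Proof of Part (i)

Under $\mathbb P_{A,sv}$, the conditional mean of $G_t$ is $-A'\theta_t-q\Sigma u\,x_t$, where $x_t=y_t-s$. The likelihood ratio $\mathcal L_s=d\mathbb P_{A,sv}/d\mathbb P'$ therefore satisfies
$$\ln\mathcal L_s=-q\sum_{t\le T}x_t\epsilon_t-\frac{q^2}2\sum_{t\le T}x_t^2.$$
On $\mathcal B$,
$$tx_{t+1}^2-(t-1)x_t^2=x_t^2+2x_t\epsilon_t+\epsilon_t^2/t.$$
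Summing this identity and substituting gives
$$\ln\mathcal L_s=\frac q2\sum_{t\le T}\frac{\epsilon_t^2}t-\frac{q(q-1)}2\sum_{t\le T}x_t^2-\frac{qT}2x_{T+1}^2. \tag{B.2}$$

Define the quadratic form
$$Q_T=\sum_{t\le T}\Big(\sum_{i=t}^T\frac{\epsilon_i}i\Big)^2=\sum_{i,k\le T}\frac{\epsilon_i\epsilon_k}{\max(i,k)}.$$
Its matrix has trace $n+O(1)$ and squared Frobenius norm $2n+O(1)$. By Hardy's inequality, its operator norm is at most 4. Diagonalizing and applying Lyapunov's CLT gives
$$(Q_T-n)/(2\sqrt n)\rightsquigarrow\mathcal N(0,1).$$

On $\mathcal B$ we have
$$\sum_{t\le T}x_t^2=Q_T-2x_{T+1}\sum_{t\le T}\epsilon_t+Tx_{T+1}^2.$$
The variables $T^{-1/2}\sum_t\epsilon_t$ and $\sum_t\epsilon_t^2/t-n$ are bounded in $L^2$. Both are therefore at most $C$ in absolute value outside an event of probability $\eta$. When they are, and $\mathcal B$ holds, integrating (B.2) over $|s-y_{T+1}|\le T^{-1/2}$ yields
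$$\int_{\|sv\|\le r}\mathcal L_s\,ds\ \ge\ c\,T^{-(q-1)^2/2}\exp\Big(-\frac{q(q-1)}2(Q_T-n)\Big). \tag{B.3}$$
For small $c'>0$, the last factor is at least $e^{c'|q-1|\sqrt n}$ with probability at least $1/2-\eta$.

Let $F_T$ be the event that $\operatorname{diam}\mathcal C_T\ge r$ and no projection occurs up to time $T$. The events above and the event in (B.1) hold together with $\mathbb P'$-probability at least $1/2-2p-4\eta>0$, and together they imply $F_T$. By Fubini's theorem,
$$\int_{\|sv\|\le r}\mathbb P_{A,sv}(F_T)\,ds\ge c\,T^{-(q-1)^2/2}e^{c'|q-1|\sqrt n}. \tag{B.4}$$
The range of integration is bounded, so (i) follows.

### B.3 Proof of Part (ii)

Let $\tilde A$ attain (4). Apply (B.4) to $\tilde A$ with $q=1$, enlarging $r$ if necessary. For each large $T$ there is a $\theta^*$ with $\|\theta^*\|\le r$ and $\mathbb P_{\tilde A,\theta^*}(F_T)\ge c$.

Write $e_t=\theta_t-\theta^*$. Under $\mathbb P_{\tilde A,\theta^*}$,
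$$\ln\frac{d\mathbb P_{\tilde A,\theta^*}}{d\mathbb P_{A,\theta^*}}=\frac12\sum_{t\le T}\|\Sigma^{-1/2}(A-\tilde A)e_t\|^2+\sum_{t\le T}\xi_t^\top\Sigma^{-1}(A-\tilde A)e_t. \tag{B.5}$$
On $F_T$ we may evaluate this along the unprojected recursion, which is Gaussian.

Since $\tilde A\in\mathcal S$, we have $\|\prod_{s\le k<t}(I-\tilde A/k)\|\le C(s/t)^{1/2+c}$. Uniformly in $\|\theta^*\|\le r$, it follows that
$$\sqrt t\,\mathbb Ee_t=O(t^{-c}),\qquad t\operatorname{Var}(e_t)\to\Gamma_{\tilde A},\qquad \|\operatorname{Cov}(\sqrt s\,e_s,\sqrt t\,e_t)\|\le C(s/t)^c\quad(s\le t).$$
The first term of (B.5) thus has mean $(\mathcal E+o(1))n$ and variance $O(n)$. The second is a martingale with variance $O(n)$.

Fix $\varepsilon>0$. With $\mathbb P_{\tilde A,\theta^*}$-probability at least $c/2$, the event $F_T$ occurs and (B.5) is at most $(\mathcal E+\varepsilon)n$. Hence $\mathbb P_{A,\theta^*}(F_T)\ge\frac c2T^{-\mathcal E-\varepsilon}$. ∎

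## C Proof of Theorem 2

Let $\mathcal A_T$ be the event that $\Omega_T$ holds and both checks pass.

### C.1 Analysis of Coverage

Consider any sequence of models in $\mathcal M$, and work on $\mathcal A_T$. Put $g=\bar G(\theta_T)$ and $\Lambda=\nabla\bar G(\theta_T)$. By (C1),
$$\bar G(\theta_t)=g+\Lambda(\theta_t-\theta_T)+O(n^4/t),\qquad T_0\le t\le T. \tag{C.1}$$
Where $w_j>0$, Lemma 2 gives $\tau_j^{1/2}\|g\|\le Cn^2e^{-\sqrt n/2}$. So (A.2) yields
$$\hat D=\Lambda\hat F+U+O(n^3\sqrt\Delta),\qquad U=\frac1n\sum_jw_j\zeta_jZ_j^\top.$$

The instrument $Z_j$ is $\mathscr G_j$-measurable. Stop the martingale $U$ just before $\frac\Delta n\sum_{i\le j}w_i\|Z_i\|^2$ exceeds $\ln n$. This shows that $\mathbb E[\|U\|^2;\mathcal A_T]\le C(\ln n)/n$. Since $\|\hat D^{-1}\|\le\ln n$,
$$\mathbb E\big[\|\Lambda\hat H-I\|^2;\ \mathcal A_T\big]\le C(\ln n)^3/n. \tag{C.2}$$
Discarding an event of vanishing probability, assume that $\|\Lambda\hat H-I\|\le n^{-1/3}$. Then $\Lambda$ and $\hat H$ are invertible, and $\|\Lambda^{-1}\|\le2\|\hat H\|\le n^5$.

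The ball of radius $n^8T^{-1/2}$ about $\theta_T$ lies in $\Theta$. By Taylor's theorem and the bound on $g$, the map $\theta\mapsto\theta-\Lambda^{-1}\bar G(\theta)$ sends this ball into itself. Brouwer's theorem gives a zero of $\bar G$ in the ball, and by Assumption 2 that zero is $\theta^*$.

Subtracting the expansion of $\bar G(\theta^*)=0$ from (C.1) gives $\bar G(\theta_t)=\Lambda(\theta_t-\theta^*)+O(n^{16}/t)$. Sum over $t$ and use Lemma 1(b):
$$\sqrt T\,\Lambda(\theta^*-\bar\theta)=\Xi-Z_J+o(1),\qquad \Xi=\sum_j(\tau_j/T)^{1/2}\zeta_j. \tag{C.3}$$

On the whole probability space, define
$$\Xi'=\sum_j(\tau_j/T)^{1/2}\,\Sigma_{\theta_{t_j}}^{-1/2}\zeta_j.$$
By (A.1), the conditional covariances of its terms sum to $I+o(1)$, and their fourth moments sum to $O(\Delta)$. The martingale CLT gives $\Xi'\rightsquigarrow\mathcal N(0,I)$. On $\mathcal A_T$ we have $\Sigma_{\theta_{t_j}}=\Sigma_{\theta_T}+O(n^2T_0^{-1/2})$, so Lemma 2 implies $\hat\Sigma^{-1/2}\Xi=\Xi'+o_P(1)$.

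By (C.3), $\theta^*=\hat\theta+T^{-1/2}\hat H\hat\Sigma^{1/2}x$, where
$$x=\hat\Sigma^{-1/2}\big[(\Lambda\hat H)^{-1}(\Xi-Z_J+o(1))+Z_J\big]=\Xi'+o_P(1)+O(n^{-1/3}\|Z_J\|). \tag{C.4}$$
The allowance $n^{-1/4}\|Z_J\|$ absorbs the last term. When a check fails, coverage is automatic. The probability of noncoverage is therefore at most $p+o(1)$. The sequence of models was arbitrary, so $\hat{\mathcal C}_T$ is honest.

### C.2 Analysis of Check (C1)

From now on the model is in $\mathcal R(A,\Sigma)$, $e_t=\theta_t-\theta^*$, and we work on $\Omega_T$. Since the projection is nonexpansive and $2\psi>1$,
$$t\|e_{t+1}\|^2\le(t-1)\|e_t\|^2+2e_t^\top(G_t-\bar G(\theta_t))+n^2/t.$$
Summing and using Lemma 1(a) gives $t\|e_{t+1}\|^2\le C(n\sqrt t+n^3)$. For $t\ge T_1=\lceil n^4\rceil$ we thus have $\|e_t\|^2\le C/n$, and the projection is inactive.

Put $S_t=\sum_{s<t}(G_s-\bar G(\theta_s))$ and $\tilde e_t=e_t-S_t/t$. For $t\ge T_1$, we have $\|S_t\|\le Cn\sqrt t$ and $\theta^*+\tilde e_t\in\Theta$. Moreover,
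$$\tilde e_{t+1}=\tilde e_t+\frac{\bar G(\theta_t)}t+\frac{S_{t+1}}{t(t+1)}=\tilde e_t+\frac{\bar G(\theta^*+\tilde e_t)}t+O(nt^{-3/2}).$$
Assumption 3 gives
$$\|\tilde e_{t+1}\|\le(1-\psi/t+C/t^2)\|\tilde e_t\|+Cnt^{-3/2}.$$
Because $\psi>1/2$, iteration yields $\|\tilde e_t\|\le C(T_1/t)^\psi+Cnt^{-1/2}$. Hence
$$\sqrt t\,\|e_t\|\le C_1n\qquad(T_0\le t\le T). \tag{C.5}$$
In particular, (C1) holds on $\Omega_T$.

### C.3 Analysis of Check (C2)

Put $Y_j=\tau_j^{1/2}e_{t_j}$. By (A.2) and (C.5), the following hold up to errors $O(n\Delta^{3/2})$:
$$X_j=-\Delta AY_j+\zeta_j,\qquad Y_{j+1}=(1+\tfrac\Delta2)Y_j+X_j,\qquad Z_{j+1}=(1-\tfrac\Delta2)Z_j+X_j. \tag{C.6}$$

*Step 1: a tail bound.* The pair $(Y_j,Z_j)$ follows a linear recursion with matrix
$$\Phi=I-\Delta\begin{pmatrix}M&0\\A&I/2\end{pmatrix},\qquad \|\Phi^k\|\le Ce^{-ck\Delta}.$$
For $2\sqrt n\le j\Delta\le n$, the initial value has decayed and the accumulated error is $O(n\sqrt\Delta)$. Thus
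$$\binom{Y_j}{Z_j}=\sum_{j_0\le i<j}\Phi^{j-1-i}\binom{\zeta_i}{\zeta_i}+o(1). \tag{C.7}$$

Define
$$R=\frac\Delta n\sum_{j\Delta\ge2\sqrt n}(\|Y_j\|^2+\|Z_j\|^2).$$
Stack the vectors $\zeta_i/\sqrt\Delta$ into $z$. By (C.7), $nR\le2\|Lz\|^2+o(n)$ for a deterministic matrix $L$ whose $(j,i)$ block has norm at most $C\Delta e^{-c|j-i|\Delta}$. Hence $\|L\|\le C$ and $\|L\|_F^2\le Cn$.

We use the Gaussian linearization of Hsu et al. (2012). For an independent standard normal vector $\gamma$ and small $c$, (A.1) gives
$$\mathbb Ee^{c\|Lz\|^2}=\mathbb Ee^{\sqrt{2c}\,\gamma^\top Lz}\le\mathbb Ee^{2cC\|L^\top\gamma\|^2}\le e^{Cn}.$$
Therefore
$$\mathbb P(\Omega_T,\ R>x)\le T^{C-cx}. \tag{C.8}$$

*Step 2: two pathwise identities.* Define
$$\Gamma_T=\frac\Delta n\sum_jw_jY_jY_j^\top,\qquad N_T=\frac1n\sum_jw_j\zeta_jY_j^\top.$$
By (C.6), $n^{-1}\sum_jw_jX_jY_j^\top=N_T-A\Gamma_T+o(1)$. Also, up to errors $O(n^3\Delta^{3/2})$,
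$$
\begin{aligned}
Y_{j+1}Y_{j+1}^\top-Y_jY_j^\top&=\Delta Y_jY_j^\top+X_jY_j^\top+Y_jX_j^\top+X_jX_j^\top,\\
Y_{j+1}Z_{j+1}^\top-Y_jZ_j^\top&=X_jZ_j^\top+Y_jX_j^\top+X_jX_j^\top.
\end{aligned}
$$
Multiply by $w_j/n$ and sum. The weights vanish at both ends, and $|w_j-w_{j-1}|\le\Delta/\sqrt n$. Both left sides therefore sum to $O(R/\sqrt n)$.

Fix a constant $R_0$. On $\{R\le R_0\}$, the first line with Lemma 2, and then the difference of the two lines, give
$$M\Gamma_T+\Gamma_TM^\top=\Sigma+N_T+N_T^\top+o(1),\qquad \hat D=N_T+(I-A)\Gamma_T+o(1). \tag{C.9}$$

*Step 3: an exponential bound.* Fix $K$ and put $\lambda_j=w_jKY_j\mathbf 1\{\|Y_j\|\le C_1n\}$. A Taylor expansion and (A.1) give
$$\ln\mathbb E[e^{\lambda_j^\top\zeta_j}\mid\mathscr G_j]\le\tfrac\Delta2\lambda_j^\top\Sigma\lambda_j+Cn^3\Delta^{3/2}.$$
The remainders sum to $O(n^4\sqrt\Delta)=o(1)$. So $\exp\sum_j(\lambda_j^\top\zeta_j-\frac\Delta2\lambda_j^\top\Sigma\lambda_j)$ has expectation at most 2. On $\Omega_T$, its logarithm is at least $n\,\ell_K(N_T,\Gamma_T)$, by (C.5) and $w_j^2\le w_j$. Hence
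$$\mathbb P\big(\Omega_T,\ \ell_K(N_T,\Gamma_T)\ge x\big)\le2T^{-x}. \tag{C.10}$$

*Step 4: compactness.* There is nothing to prove if $\mathcal E=0$. Otherwise fix $0<x<\mathcal E$.

By (C.8), choose $R_0$ so that $R\le R_0$ outside probability $T^{-x}$. Then $\operatorname{tr}\Gamma_T\le R_0$, and the second part of (C2) holds. Apply (C.10) with $K$ equal to plus or minus each matrix unit. This gives a constant $R_1$ such that also $\|N_T\|\le R_1$, outside probability $CT^{-x}$.

By Lemma 3, $\mathcal I>x$ on the compact set
$$\mathcal K\cap\{\operatorname{tr}\Gamma\le R_0,\ \|N\|\le R_1\}.$$
Finitely many open sets $\{\ell_K>x\}$ therefore cover a neighborhood of it. If $\sigma_{\min}(\hat D)<1/\ln n$, then (C.9) shows that $(N_T,\Gamma_T)$ satisfies (A.3) up to $o(1)$. For large $T$ it lies in that neighborhood.

By (C.10), a check fails with probability at most $CT^{-x}+e^{-cn^2}$. Since $x<\mathcal E$ was arbitrary, the first bound of the theorem follows.

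### C.4 Analysis of the Diameter

On $\mathcal A_T$ we have $\Lambda=-A+o(1)$ and $\hat\Sigma=\Sigma+o(1)$. Hence
$$\operatorname{diam}\hat{\mathcal C}_T\le CT^{-1/2}\big(1+\|\Lambda\hat H-I\|\big)\big(1+\|Z_J\|\big).$$
By (C.7), $\mathbb E[\|Z_J\|^2;\Omega_T]\le C$. The Cauchy–Schwarz inequality and (C.2) bound the expected diameter on $\mathcal A_T$ by $CT^{-1/2}$. The contribution of $\Omega_T^c$ is negligible because $\Theta$ is bounded.

If $\mathcal E>0$, then $\mathbb P(\mathcal A_T)\to1$, $\hat H\to-A^{-1}$ in probability, and $Z_J=O_P(1)$. Equation (C.4) gives the remaining assertions. ∎

## D Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Attainment is part of Lemma 3. Since $\Gamma_{\tilde A}\succ0$, the objective in (4) vanishes only at $\tilde A=A$. This characterizes $\mathcal E=0$.

For the two bounds, change coordinates so that $\Sigma=I$. Let $\tilde A$ be feasible, with $\tilde Av=v$ and $\|v\|=1$, and put $z=\Gamma_{\tilde A}^{-1}v$. Multiplying (2) for $\tilde A$ by $z^\top$ and $z$ gives $z^\top v=\|z\|^2$. Thus $\|z\|\le1$ and $v^\top\Gamma_{\tilde A}^{-1}v\le1$, which means that $\Gamma_{\tilde A}\succeq vv^\top$. The objective is then at least $\frac12\|(A-I)v\|^2$, proving the lower bound.

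If $u^\top A=qu^\top$ with $\|u\|=1$, take $\tilde A=A-(q-1)uu^\top$. This replaces the eigenvalue $q$ by one and preserves the others. Equation (2) gives $u^\top\Gamma_{\tilde A}u=1$, so the objective equals $\frac12(q-1)^2$. ∎

*Proof of Corollary 1.* The Gaussian models of Theorem 1 belong to $\mathcal R(A,\Sigma)$, so $L_T\ge r\pi_T$.

Two such models with targets $cT^{-1/2}$ apart have relative entropy $O(c^2)$. For small $c$, an honest set contains both targets with probability bounded away from zero. Hence $L_T\ge c'T^{-1/2}$ as well.

Theorem 2 gives $L_T(\hat{\mathcal C})\le CT^{-1/2}+T^{-\mathcal E+o(1)}$. Together with Theorem 1(ii), these bounds prove (i) and the first claim of (iii).

For (ii), Theorem 1(i) gives $\sqrt T\,\pi_T\to\infty$ whenever $1/2<q\le2$.

Finally, $\mathcal E=\frac12(A-1)^2$ when $d=1$. If $\Sigma$ is a multiple of $I$ and $\psi\alpha_0>2$ in the original normalization, then $\sigma_{\min}(A-I)\ge\psi\alpha_0-1>1$. Proposition 1 gives $\mathcal E>1/2$. ∎

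## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 20.

Andrews, I. (2018). Valid two-step identification-robust confidence sets for GMM. *Review of Economics and Statistics*, 100.

Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1.

Chen, X., Lee, J. D., Tong, X. T., and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Annals of Statistics*, 48.

Cutler, J., Díaz, M., and Drusvyatskiy, D. (2024). Stochastic approximation with decision-dependent distributions: Asymptotic normality and optimality. *Journal of Machine Learning Research*, 25.

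Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 65.

Florens-Landais, D. and Pham, H. (1999). Large deviations in estimation of an Ornstein–Uhlenbeck model. *Journal of Applied Probability*, 36.

Fong, E., Holmes, C., and Walker, S. G. (2023). Martingale posterior distributions. *Journal of the Royal Statistical Society, Series B*, 85.

Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM: Probability and Statistics*, 19.

Gao, T., Wen, G. G., Zhong, H., Lei, L., Su, W., and Deng, Z. (2026). Inference under performativity: From policy feedback to self-evolving systems. arXiv:2611.00438.

Gleser, L. J. and Hwang, J. T. (1987). The nonexistence of 100(1−α)% confidence sets of finite expected diameter in errors-in-variables and related models. *Annals of Statistics*, 15.

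Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica*, 46.

Hsu, D., Kakade, S. M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T. L. and Robbins, H. (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10.

Li, J., Luo, Y., Wang, Z., and Zhang, X. (2021). Asymptotic theory for IV-based reinforcement learning with potential endogeneity. arXiv:2103.04021.

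Li, J., Luo, Y., and Zhang, X. (2026). Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833.

So, B. S. and Shin, D. W. (1999). Recursive mean adjustment in time-series inferences. *Statistics & Probability Letters*, 43.

Venter, J. H. (1967). An extension of the Robbins–Monro procedure. *Annals of Mathematical Statistics*, 38.
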